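\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ind}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{What Marginal Separation Captures: High-Confidence Query Complexity of Noisy Functional Backdoor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional backdoor recovery asks for any trigger whose attack success rate reaches a threshold. Hwang and Seok showed that success rates and response marginals under a uniformly chosen victim do not determine the optimal number of queries. We characterize this number, up to a doubly logarithmic factor, when responses are noisy and high confidence is required. Consider a known family of \(H\) victims whose response probabilities differ by at most a constant factor, and a failure probability \(\delta\le H^{-3}\). Let \(\gamma\) measure how well one random query separates the response marginal, under the least favorable prior, from the victims on which a proposed trigger fails. The optimal budget is at least \(\Omega(\gamma^{-1}\log(1/\delta))\) and at most \(O((\log\log H)^2)\) times this quantity, however the success sets overlap. For deterministic classifiers with visible sources, a fixed number of labels and a fixed rate of label noise, disagreement probabilities replace \(\gamma\) and the factor becomes \(O(\log\log H)\). One explicit backdoor family shows that both factors are optimal. When each victim has a unique trigger, both reduce to constants. For the deterministic classifiers, an efficient procedure comes within \(O(\log\log H)\) of the optimal budget, whereas the noise-free zero-error budget is NP-hard to approximate within \(o(\log H)\).
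\end{abstract}

\section{Introduction}

A defender who suspects a backdoor often tries to exhibit it by finding an input transformation that drives the classifier to the target label \citep{wang2019neural}. Several methods do this with query access alone \citep{dong2021black,guo2022aeva}. Transformations other than the planted one can activate the same backdoor \citep{qiu2024belt,abad2026removing}, so the natural goal is functional recovery: return any candidate with a sufficiently high attack success rate (ASR).

\citet{hwang2026marginals} formalized the optimal query budget for this task. They built two families of \(H\) victims, FAST and SLOW, with equal ASRs and equal response marginals under the uniform prior, whose budgets are \(\Theta(\log H)\) and \(\Theta(H)\). This leaves open which statistic does control the budget. General theories of query learning give partial answers, but their upper and lower bounds differ by a factor of about \(\log H\) or more \citep{hegedus1995generalized,amin2011bandits,foster2023tight}. That factor is as large as the entire budget of FAST.

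We show that the gap nearly closes when responses are noisy and the failure probability is polynomially small in \(H\). The relevant statistic starts from the response marginal under an arbitrary prior. The defender proposes a trigger and a distribution over queries, so that every victim on which the trigger fails responds differently from the marginal. The best such separation, at the worst prior, is a number \(\gamma\). It is a critical radius of the decision--estimation coefficient of \citet{foster2023tight}, and it involves no adaptive strategy.

The main difficulty is specific to functional recovery. With unique triggers, the defender can collect proposals, most of which are correct, and take a vote. With overlapping success sets, the correct proposals may all be different, and one of them must be selected before a fixed deadline. We determine the worst-case cost of this selection.

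\textbf{Our contributions.}
All results concern a known finite family of victims.

\begin{itemize}
\item
If response probabilities differ between victims by at most a constant factor and \(\delta\le H^{-3}\), the optimal budget is \(\gamma^{-1}\log(1/\delta)\) up to a factor \(O((\log\log H)^2)\) (Theorem~\ref{thm:general}). The upper bound has a form that needs neither assumption. It replaces an extra factor \(\log(1/\delta)\) in the method of \citet{foster2023tight} by \((\log\log\min\{H,1/\delta\})^2\).

\item
For deterministic classifiers with visible sources, a fixed number of labels and fixed label noise, disagreement probabilities determine the budget for \(\delta\le H^{-3}\) up to \(O(\log\log H)\), and an efficient procedure attains this factor (Theorem~\ref{thm:table} and Corollary~\ref{cor:efficient}). The same characterization holds for zero-error recovery with fixed or chosen sources when the victim may corrupt up to \(E\ge\log_2H\) responses.

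\item
One family of backdoored classifiers attains both factors (Theorem~\ref{thm:tight}). Its separations are constant, yet for \(\delta\le H^{-3}\) its budget is \(\Theta((\log\log H)^2\log(1/\delta))\) with hidden sources and \(\Theta(\log\log H\cdot\log(1/\delta))\) with visible ones.
\end{itemize}

These results identify what controls the adaptive budget in the noisy high-confidence regime, and exactly how accurately it does so. They do not close the logarithmic gap for noise-free responses or for a constant failure probability. Section~\ref{sec:limits} shows that the gap is real for the disagreement statistic in those cases.

\section{Related Work}

\paragraph{Trigger inversion and functional recovery.}
Inversion methods and attacks that resist them are usually analyzed one at a time \citep{wang2019neural,dong2021black,guo2022aeva,qiu2024belt}. We use the minimax formulation of \citet{hwang2026marginals}, including its hard limit on the number of queries. Their exact budgets concern particular noise-free families, while our bounds apply to every finite family.

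\paragraph{Query complexity and decision regions.}
The extended teaching dimension \citep{hegedus1995generalized} and the haystack dimension \citep{amin2011bandits} describe query complexity up to logarithmic factors in the number of hypotheses. Our disagreement statistic is a fractional form of the former. \citet{kenyon1990evaluating} relate the cost of evaluating a Boolean function under lies to its certificate sizes, and \citet{nowak2011geometry} studies identification under noise. Functional recovery is an instance of decision region determination \citep{javdani2014decision}. The approximation factors in that work, and for noisy identification in \citet{gan2021greedy}, concern expected cost and are at least logarithmic in \(H\).

The closest general result is that of \citet{foster2023tight}. Our \(\gamma\) is the squared radius at which their constrained decision--estimation coefficient becomes positive for the zero--one recovery loss. Transferred to our setting, their algorithm collects proposals and checks about \(\log(1/\delta)\) of them separately, using order \(\gamma^{-1}\log(1/\delta)\log(H/\delta)\) queries. Their lower bound concerns expected risk and does not grow with \(\log(1/\delta)\). Our proposal phase follows theirs, and the prediction lemma we use is standard \citep{foster2021statistical}.

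\paragraph{Identification under a fixed budget.}
\citet{komiyama2022minimax} bound the optimal error exponent by a Kullback--Leibler analogue of \(\gamma\), and \citet{komiyama2025rate} obtain constant-factor guarantees for best-arm identification. \citet{vijayan2025towards} expresses the exact exponent for finitely many hypotheses through a differential game. These works assume a unique correct answer.

With many acceptable answers, \citet{grossman2020amplification} find a biased coin among independent coins with a squared logarithmic overhead, and \citet{gong2023asymptotically} prove this overhead necessary. The gradual drift in our Theorem~\ref{thm:tight} adapts the idea of the latter lower bound to a finite family. Our selection rule is a form of successive halving \citep{evendar2006action,karnin2013almost}. Unlike the bias of a coin, the quality of a proposal is a distance between response distributions and is not directly observable. We estimate these distances from one posterior shared by all proposals and all stages.

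\section{Functional Backdoor Recovery}

\subsection{Query Models and Marginal Separation}

Let \(\{f_h\}_{h\in\HH}\) be a known family of \(H\) classifiers, \(t\) the target label, and \(\ZZ\) a finite set of candidates with transformations \(T_z\). For a distribution \(\DD_{\neg t}\) of non-target sources and a threshold \(\tau\), put
\[
g_h(z)=\Pr_{X\sim\DD_{\neg t}}[f_h(T_z(X))=t],
\qquad
F(h)=\{z:g_h(z)\ge\tau\}.
\]
We assume that every \(F(h)\) is nonempty and that no candidate lies in all of them, so \(H\ge2\). Our general bounds use no other property of \(F\). Logarithms are natural unless a base is shown.

A query model consists of a finite query set \(\QQ\) and distributions \(P_h^q\) on a finite response set. If the victim is \(h\), each use of query \(q\) returns an independent draw from \(P_h^q\). The model is \emph{\(B\)-bounded} if \(P_h^q(y)\le BP_j^q(y)\) for all \(h,j,q,y\). This holds, for example, if every response has probability at least \(1/B\). In the \emph{hidden-source} model, a query is a candidate \(z\), a fresh source \(X\) is sampled, and only the label of \(T_z(X)\) is reported. Section~\ref{sec:table} treats visible sources.

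\begin{definition}[\textbf{Recovery budget}]
\(Q^\star(F,\delta)\) is the least \(L\) for which some randomized adaptive algorithm makes at most \(L\) queries and, for every victim \(h\), returns an element of \(F(h)\) with probability at least \(1-\delta\).
\end{definition}

For a prior \(\pi\) on \(\HH\), the response marginal of \(q\) is \(P_\pi^q=\sum_h\pi(h)P_h^q\). A \emph{design} is a distribution \(w\) on \(\QQ\). We compare responses by their average squared Hellinger distance,
\[
D_w(P,R)=\sum_q w(q)\sum_y\Bigl(\sqrt{P^q(y)}-\sqrt{R^q(y)}\Bigr)^2 .
\]

\begin{definition}[\textbf{Marginal separation}]
\begin{equation}
\gamma=\min_\pi\ \max_{z,\,w}\ \min_{h:\,z\notin F(h)}D_w(P_\pi,P_h).
\label{eq:gamma}
\end{equation}
\end{definition}

The extrema are attained by compactness. For a given \(\pi\), an optimal pair \((z,w)\) is found by solving one linear program for each \(z\). For \(\delta\in(0,1)\) we use the abbreviations
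\begin{equation}
\Lambda=\log H+2\log\frac2\delta,
\qquad
S=\Bigl\lceil\log_2\bigl(32\log(2\min\{H,1/\delta\})\bigr)\Bigr\rceil .
\label{eq:params}
\end{equation}
Thus \(S=O(\log\log H)\), and \(\Lambda\le3\log(1/\delta)\) whenever \(\delta\le H^{-3}\).

\subsection{Voting Baseline}
\label{sec:baseline}

Let \(\pi_i\) be the posterior before query \(i\), starting from the uniform prior. The \emph{proposal phase} with parameter \(a>0\) works as follows. At step \(i\), it computes a pair \((z_i,w_i)\) attaining the maximum in~\eqref{eq:gamma} for \(\pi_i\), with value \(\gamma_i\ge\gamma\), and draws one query from \(w_i\). It ends after the first step \(n\) at which
\[
n\widehat\gamma\ge a,\qquad\text{where }\widehat\gamma=\min_{i\le n}\gamma_i .
\]
Hence \(n\le\lceil a/\gamma\rceil\), and \(\gamma\) need not be known. Most of the proposals are functional, which suffices if the success sets have a simple intersection pattern.

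\begin{proposition}[\textbf{Voting baseline}]
\label{prop:vote}
Let \(\gamma>0\). Suppose that every set of victims without a common functional trigger has a subset of size at most \(b\) without one. Then
\[
Q^\star(F,\delta)\le\lceil(b+1)\Lambda/\gamma\rceil .
\]
If each victim has a unique functional trigger, one can take \(b=2\).
\end{proposition}

Appendix~\ref{app:vote} derives this from standard arguments. For overlapping success sets, \(b\) can be as large as \(H\). The next section removes the dependence on \(b\).

\section{Query Budgets from Marginal Separation}

\subsection{Procedure and General Query Budgets}
\label{sec:general}

Run the proposal phase with \(a=36S\Lambda\). For response distributions \(P=(P^q)_q\), give proposal \(i\) the score
\begin{equation}
u_i(P)=\min\Bigl\{1,\sqrt{D_{w_i}(P_{\pi_i},P)/\widehat\gamma}\Bigr\}.
\label{eq:score}
\end{equation}
If \(u_i(P_h)<1\), then \(z_i\in F(h)\). Two further steps select a proposal with this property.

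\paragraph{Thinning.}
Draw a list \(A_0\) of \(2^S\) independent uniform indices from \(\{1,\dots,n\}\). Call it \emph{representative for \(h\)} if the mean of \(u_i(P_h)^2\) over \(A_0\) exceeds its mean over all \(n\) indices by at most \(1/8\). If \(H\le1/\delta\), redraw until the list is representative for every victim. Otherwise keep the first list. This step makes no queries.

\paragraph{Halving.}
In stage \(s=1,\dots,S\), let \(\bar w_s\) be the average of the designs \(w_i\) over \(A_{s-1}\). Draw \(n\) queries from \(\bar w_s\), continuing to update the same posterior. Let \(\bar\pi_s\) be the average of the posteriors held before these \(n\) queries. Let \(A_s\) be the half of \(A_{s-1}\) with the smallest scores \(u_i(P_{\bar\pi_s})\). Finally, return \(z_i\) for the single index in \(A_S\).

\begin{theorem}[\textbf{Recovery budget from marginal separation}]
\label{thm:general}
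Let \(\gamma>0\) and \(\delta\in(0,1)\). In every query model, this procedure gives
\[
Q^\star(F,\delta)\le(S+1)\Bigl\lceil\frac{36S\Lambda}{\gamma}\Bigr\rceil .
\]
In every \(B\)-bounded model,
\[
Q^\star(F,\delta)\ge\frac1{4B\gamma}\log\frac1{H^2\delta}.
\]
Consequently, for a \(B\)-bounded model and \(\delta\le H^{-3}\),
\[
\frac1{12B}\ \le\ \frac{Q^\star(F,\delta)}{\gamma^{-1}\log(1/\delta)}\ \le\ O\bigl((\log\log H)^2\bigr),
\]
where the constant in the upper bound is absolute.
\end{theorem}

The posterior has total squared prediction error at most \(\Lambda\) over the whole run. Each stage increases the root mean square of the true scores by at most three times its estimation error. The \(S\) stages share one error budget, so their combined effect is of order \(\sqrt{S\Lambda/(n\gamma)}\). For the lower bound, we answer queries from the least favorable marginal. Every resulting transcript is then plausible for some victim on which the output fails. Appendix~\ref{app:general} contains the proof.

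The theorem also measures the value of non-target labels. Reducing labels to the target indicator preserves \(B\)-boundedness. Hence, for \(\delta\le H^{-3}\) and positive separations, the ratio of the binary budget to the label budget is \(\gamma_{\rm label}/\gamma_{\rm binary}\) up to a factor \(O(B(\log\log H)^2)\).

\subsection{Deterministic Victims with Visible Sources}
\label{sec:table}

In a \emph{table model}, query \(q\) draws a source \(X\) from a known finitely supported distribution \(\DD\). It returns \(X\) and a label \(O_h(q,X)\) from a set of \(K\) labels. With probability \(\eps\), independently for each query, the label is replaced by a uniform one. This covers the three source models of \citet{hwang2026marginals}:
\begin{itemize}
\item for a fixed source, \(\DD\) is a point mass;
\item for a sampled visible source, \(\DD=\DD_{\neg t}\);
\item for a chosen source, the source is part of \(q\) and \(\DD\) is a point mass.
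\end{itemize}
Binary feedback corresponds to \(K=2\).

\begin{definition}[\textbf{Disagreement separation}]
Let \(\Delta_w(O,O')=\Pr_{q\sim w,\,X\sim\DD}[O(q,X)\ne O'(q,X)]\), and set
\begin{equation}
\beta=\min_O\ \max_{z,\,w}\ \min_{h:\,z\notin F(h)}\Delta_w(O,O_h).
\label{eq:beta}
\end{equation}
Here \(O\) ranges over all label tables, including those of no victim.
\end{definition}

When \(\DD\) is a point mass, we also consider a victim that tries to evade inspection. There is no random noise, but the victim may replace up to \(E\) responses by labels of its choice. Let \(Q^\star_E(F)\) be the least budget of a deterministic algorithm that always succeeds against it. Then \(Q_0^\star(F)\) is the zero-error budget of \citet{hwang2026marginals}.

\begin{theorem}[\textbf{Recovery budget from disagreement}]
\label{thm:table}
Consider a table model with \(\beta>0\).

(a) For \(\eps\in[0,1)\) and \(\delta\in(0,1)\), we have \(\gamma\ge(1-\eps)^2\beta/4\) and
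\[
\frac{\eps}{K\beta}\log\frac1{H^2\delta}
\ \le\ Q^\star(F,\delta)\ \le\
(S+1)\Bigl\lceil\frac{16\Lambda}{(1-\eps)^2\beta}\Bigr\rceil .
\]

(b) If \(\DD\) is a point mass, then for every integer \(E\ge0\),
\[
\frac{E+1}{\beta}\ \le\ Q_E^\star(F)\ \le\
(S_H+1)\Bigl\lceil\frac{64(E+\log_2H)}{\beta}\Bigr\rceil ,
\]
where \(S_H=\lceil\log_2(32\log(2H))\rceil\).
\end{theorem}

One factor of \(S\) disappears because \(\Delta_w\) itself satisfies the triangle inequality, whereas for \(D_w\) only the square root does. Appendix~\ref{app:table} gives the proof.

\begin{corollary}[\textbf{Efficient near-optimal recovery}]
\label{cor:efficient}
Fix \(K\) and a rational \(\eps\in(0,1)\). There is a procedure that, given a table model with rational \(\DD\) and \(\beta>0\), the sets \(F(h)\), and \(0<\delta\le H^{-3}\), fails with probability at most \(\delta\) and makes at most \(O(\log\log H)\cdot Q^\star(F,\delta)\) queries. Its expected running time is polynomial in the input size and the number of queries.
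\end{corollary}

The proof is in Appendix~\ref{app:efficient}. For comparison, the case \(\eps=\delta=0\) with arbitrary tables and success sets contains the minimum-height decision tree problem. That problem has no polynomial-time \(o(\log H)\)-approximation unless \(\mathrm P=\mathrm{NP}\) \citep{laber2004hardness}.

\subsection{Optimality of the Doubly Logarithmic Factors}
\label{sec:tight}

We construct a family called DRIFT. Fix \(k\ge2\). There are \(M=4^k\) candidates and \(2k\) equally likely sources. A victim is a tuple \((J_z)_{z\in\ZZ}\) of sets of sources, where each set has size at most \(k\) and at least half of the sets are empty. Candidate \(z\) produces the target label on source \(x\) exactly when \(x\notin J_z\), so
\[
g_h(z)=1-\frac{|J_z|}{2k}.
\]
We use binary feedback and the threshold \(\tau=5/8\). Since \(2^{M/2}\le H\le2^{2kM}\), we have \(k=\Theta(\log\log H)\).

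\begin{theorem}[\textbf{Optimal factors}]
\label{thm:tight}
DRIFT has the following properties for every \(\delta\in(0,1)\).

(a) With hidden sources and label noise \(\eps=1/2\), the model is \(2\)-bounded, \(\gamma\ge1/256\), and
\[
Q^\star(F,\delta)\ge\frac{k^2}{3}\log\frac1{H^2\delta}.
\]

(b) With sampled visible or chosen sources and \(\eps=1/2\), we have \(\beta\ge1/16\) and
\[
Q^\star(F,\delta)\ge\frac k4\log\frac1{H^2\delta}.
\]

(c) With chosen sources, \(Q_E^\star(F)>kE/3\).
\end{theorem}

In the proof, every candidate looks perfect at first and deteriorates slightly whenever its number of queries doubles. The resulting transcript is close to that of a single victim, but no candidate ever collects much evidence in its favor. Appendix~\ref{app:tight} gives the details.

Since \(\gamma\le2\) and \(\beta\le1\), these bounds match Theorems~\ref{thm:general} and~\ref{thm:table} for every \(\delta\le H^{-3}\) and every \(E\ge\log_2H\). Table~\ref{tab:summary} summarizes the results.

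\begin{table}[ht]
\centering
\caption{The optimal budget is always at least a constant times the benchmark. The last column gives the largest possible ratio of the budget to the benchmark. Here \(B\ge2\) is fixed, \(\delta\le H^{-3}\), and \(E\ge\log_2H\). The upper bound in the third row holds for any fixed \(K\) and \(\eps\in(0,1)\), and is attained at \(K=2\), \(\eps=1/2\).}
\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\toprule
Setting & Benchmark & Largest ratio\\
\midrule
\(B\)-bounded, unique triggers & \(\gamma^{-1}\log(1/\delta)\) & \(\Theta(1)\)\\
\(B\)-bounded, arbitrary success sets & \(\gamma^{-1}\log(1/\delta)\) & \(\Theta((\log\log H)^2)\)\\
Table model with label noise & \(\beta^{-1}\log(1/\delta)\) & \(\Theta(\log\log H)\)\\
Table model with \(E\) corruptions & \(\beta^{-1}E\) & \(\Theta(\log\log H)\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples and Limits}

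\subsection{The FAST and SLOW Families}

The families of \citet{hwang2026marginals} are fixed-source table models with \(H=3\cdot2^{d-1}\) victims, each having its own unique trigger. Their Theorem~1 states that, for \(d\ge3\), the zero-error budgets are \(d\) for FAST, \(H/3-1\) for SLOW, and \(H-1\) for either family under binary feedback. The disagreement separation recovers all three numbers.

\begin{proposition}
\label{prop:fastslow}
For \(d\ge3\), the value of \(1/\beta\) is \(d\) for FAST, \(H/3-1\) for SLOW, and \(H-1\) under binary feedback. With fixed label noise \(\eps\in(0,1)\) and \(0<\delta\le H^{-3}\), the optimal budget is \(\Theta(\log H\cdot\log(1/\delta))\) for FAST and \(\Theta(H\log(1/\delta))\) in the other two cases.
\end{proposition}

Appendix~\ref{app:fastslow} gives the calculation.

\subsection{Noise-Free Responses and Fixed Failure Probability}
\label{sec:limits}

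Consider victims \(h\in\{1,\dots,H\}\) with \(F(h)=\{h\}\), and queries \(q\in\{1,\dots,H-1\}\) with \(O_h(q)=\ind\{h\le q\}\). Extend any binary table by \(O(0)=0\) and \(O(H)=1\). Some \(z\) has \(O(z-1)=0\) and \(O(z)=1\), and every victim other than \(z\) disagrees with \(O\) on an available query among these two. Thus \(\beta\ge1/2\).

However, a binary tree of depth \(L\) is correct on at most \(2^L\) victims. Averaging over the randomness of an algorithm shows that the budget is at least \(\log_2((1-\delta)H)\). This also holds with label noise, which an algorithm can add itself.

The product of \(\beta\) and the budget can therefore be of order \(\log H\), both for noise-free zero-error recovery and for a fixed \(\delta\). In both cases the product is constant for a family made of copies of two victims that one query distinguishes. So \(\beta\) cannot determine these budgets within \(o(\log H)\).

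\section{Conclusion}

For a known finite family with bounded likelihood ratios and \(\delta\le H^{-3}\), the marginal separation determines the optimal budget of functional backdoor recovery up to \(O((\log\log H)^2)\). For deterministic victims with visible sources and fixed label noise, disagreement probabilities determine it up to \(O(\log\log H)\), and an efficient procedure attains this bound. Neither factor can be improved for these statistics. Both reduce to constants when triggers are unique, so they measure the cost of committing to one of many possible triggers before a deadline.

\section*{Reproducibility Statement}
The results are theoretical, and no experiments were run. Appendix~\ref{app:proofs} contains the proofs. Proposition~\ref{prop:fastslow} also uses the quoted theorem of \citet{hwang2026marginals}.

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

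\begin{thebibliography}{99}

\bibitem[Abad et~al.(2026)]{abad2026removing}
G.~Abad, E.~Franch, S.~Koffas, and S.~Picek. Removing the trigger, not the backdoor: Alternative triggers and latent backdoors. arXiv:2603.09772, 2026.

\bibitem[Amin et~al.(2011)]{amin2011bandits}
K.~Amin, M.~Kearns, and U.~Syed. Bandits, query learning, and the haystack dimension. In \emph{COLT}, 2011.

\bibitem[Dong et~al.(2021)]{dong2021black}
Y.~Dong, X.~Yang, Z.~Deng, T.~Pang, Z.~Xiao, H.~Su, and J.~Zhu. Black-box detection of backdoor attacks with limited information and data. In \emph{ICCV}, 2021.

\bibitem[Even-Dar et~al.(2006)]{evendar2006action}
E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.

\bibitem[Foster et~al.(2021)]{foster2021statistical}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

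\bibitem[Foster et~al.(2023)]{foster2023tight}
D.~J. Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. In \emph{COLT}, 2023.

\bibitem[Gan et~al.(2021)]{gan2021greedy}
K.~Gan, S.~Jia, and A.~Li. Greedy approximation algorithms for active sequential hypothesis testing. In \emph{NeurIPS}, 2021.

\bibitem[Gong and Sellke(2023)]{gong2023asymptotically}
X.-Y. Gong and M.~Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. In \emph{NeurIPS}, 2023.

\bibitem[Grossman and Moshkovitz(2020)]{grossman2020amplification}
O.~Grossman and D.~Moshkovitz. Amplification and derandomization without slowdown. \emph{SIAM Journal on Computing}, 49(5), 2020.

\bibitem[Guo et~al.(2022)]{guo2022aeva}
J.~Guo, A.~Li, and C.~Liu. AEVA: Black-box backdoor detection using adversarial extreme value analysis. In \emph{ICLR}, 2022.

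\bibitem[Heged\H{u}s(1995)]{hegedus1995generalized}
T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. In \emph{COLT}, 1995.

\bibitem[Hwang and Seok(2026)]{hwang2026marginals}
Y.~Hwang and B.~Seok. What response marginals miss: Adaptive query complexity of functional backdoor recovery. arXiv:2610.07771, 2026.

\bibitem[Javdani et~al.(2014)]{javdani2014decision}
S.~Javdani, Y.~Chen, A.~Karbasi, A.~Krause, D.~Bagnell, and S.~Srinivasa. Near optimal Bayesian active learning for decision making. In \emph{AISTATS}, 2014.

\bibitem[Karnin et~al.(2013)]{karnin2013almost}
Z.~Karnin, T.~Koren, and O.~Somekh. Almost optimal exploration in multi-armed bandits. In \emph{ICML}, 2013.

\bibitem[Kenyon and Yao(1990)]{kenyon1990evaluating}
C.~Kenyon and A.~C. Yao. On evaluating Boolean functions with unreliable tests. \emph{International Journal of Foundations of Computer Science}, 1(1), 1990.

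\bibitem[Komiyama et~al.(2022)]{komiyama2022minimax}
J.~Komiyama, T.~Tsuchiya, and J.~Honda. Minimax optimal algorithms for fixed-budget best arm identification. In \emph{NeurIPS}, 2022.

\bibitem[Komiyama et~al.(2025)]{komiyama2025rate}
J.~Komiyama, K.~Jang, and J.~Honda. Rate-optimal design for anytime best arm identification. arXiv preprint, 2025.

\bibitem[Laber and Nogueira(2004)]{laber2004hardness}
E.~S. Laber and L.~T. Nogueira. On the hardness of the minimum height decision tree problem. \emph{Discrete Applied Mathematics}, 144, 2004.

\bibitem[Littlestone and Warmuth(1994)]{littlestone1994weighted}
N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2), 1994.

\bibitem[Nowak(2011)]{nowak2011geometry}
R.~D. Nowak. The geometry of generalized binary search. \emph{IEEE Transactions on Information Theory}, 57(12), 2011.

\bibitem[Qiu et~al.(2024)]{qiu2024belt}
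H.~Qiu, J.~Sun, M.~Zhang, X.~Pan, and M.~Yang. BELT: Old-school backdoor attacks can evade the state-of-the-art defense with backdoor exclusivity lifting. In \emph{IEEE Symposium on Security and Privacy}, 2024.

\bibitem[Vijayan(2025)]{vijayan2025towards}
S.~Vijayan. Towards minimax optimal algorithms for active simple hypothesis testing. arXiv:2504.19014, 2025.

\bibitem[Wang et~al.(2019)]{wang2019neural}
B.~Wang, Y.~Yao, S.~Shan, H.~Li, B.~Viswanath, H.~Zheng, and B.~Y. Zhao. Neural Cleanse: Identifying and mitigating backdoor attacks in neural networks. In \emph{IEEE Symposium on Security and Privacy}, 2019.

\end{thebibliography}

\appendix

\section{Proofs of Results}
\label{app:proofs}

\subsection{Prediction, Halving, and Change of Measure}

We use the following elementary facts. The quantity \(D_w(P,R)\) is linear in \(w\) and convex in \(P\). Its square root is a Euclidean distance and satisfies the triangle inequality. By Cauchy--Schwarz, any two distributions \(p,p'\) and any outcome \(y_0\) satisfy
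\begin{equation}
|p(y_0)-p'(y_0)|^2\le\Bigl(\tfrac12\sum_y|p(y)-p'(y)|\Bigr)^2
\le\sum_y\Bigl(\sqrt{p(y)}-\sqrt{p'(y)}\Bigr)^2 .
\label{eq:tv}
\end{equation}
Write \(q_i\) and \(y_i\) for the \(i\)-th query and response, so that \(\pi_i(j)\propto\prod_{l<i}P_j^{q_l}(y_l)\).

\begin{lemma}[\textbf{Prediction}; see \citealp{foster2021statistical}]
\label{lem:predict}
Suppose that a procedure makes a bounded number of queries and draws query \(i\) from a design \(w_i\) determined by the past. If the victim is \(h\), then with probability at least \(1-\delta/2\),
\[
\sum_iD_{w_i}(P_{\pi_i},P_h)\le\Lambda,
\]
where the sum runs over all queries made.
\end{lemma}

\begin{proof}
Put \(D_i=D_{w_i}(P_{\pi_i},P_h)\) and \(\xi_i=\bigl(P_{\pi_i}^{q_i}(y_i)/P_h^{q_i}(y_i)\bigr)^{1/2}\). Conditional on everything before \(q_i\) is drawn, the mean of \(\xi_i\) is \(1-D_i/2\le e^{-D_i/2}\). The running product of \(\xi_ie^{D_i/2}\) is therefore a nonnegative supermartingale. Its final value is at most \(2/\delta\) with probability at least \(1-\delta/2\). The posterior predictions telescope:
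\[
\prod_iP_{\pi_i}^{q_i}(y_i)=\frac1H\sum_j\prod_iP_j^{q_i}(y_i)\ge\frac1H\prod_iP_h^{q_i}(y_i).
\]
Hence \(\prod_i\xi_i\ge H^{-1/2}\), and on the event above \(\sum_iD_i\le\log H+2\log(2/\delta)\).
\end{proof}

For a list \(A\) and \(p\in\{1,2\}\), write \(\|u\|_A=\bigl(|A|^{-1}\sum_{i\in A}|u(i)|^p\bigr)^{1/p}\), counting repeated entries separately.

\begin{lemma}[\textbf{Halving}]
\label{lem:halve}
Let \(|A_0|=2^S\), and let \(u,\widehat u_1,\dots,\widehat u_S\) be nonnegative functions. Suppose that \(A_s\) is the half of \(A_{s-1}\) with the smallest values of \(\widehat u_s\). Then the single index \(i^*\) in \(A_S\) satisfies
\[
u(i^*)\le\|u\|_{A_0}+3\sum_{s=1}^S\|u-\widehat u_s\|_{A_{s-1}} .
\]
\end{lemma}

\begin{proof}
The selection rule gives \(\|\widehat u_s\|_{A_s}\le\|\widehat u_s\|_{A_{s-1}}\). Restricting any function to half of a list multiplies its norm by at most \(2^{1/p}\le2\). Therefore
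\begin{align*}
\|u\|_{A_s}
&\le\|\widehat u_s\|_{A_s}+\|u-\widehat u_s\|_{A_s}\\
&\le\|\widehat u_s\|_{A_{s-1}}+2\|u-\widehat u_s\|_{A_{s-1}}
\le\|u\|_{A_{s-1}}+3\|u-\widehat u_s\|_{A_{s-1}} .
\end{align*}
Summing over \(s\) proves the claim.
\end{proof}

For lower bounds, we may assume that an algorithm with budget \(L\) makes exactly \(L\) queries. A \emph{reference responder} answers query \(i\) from a distribution \(R_i\) determined by \(q_i\) and the earlier transcript. It need not correspond to any victim. Write \(\chi^2(R\|P)=\sum_y(R(y)-P(y))^2/P(y)\), where the sum is over the support of \(P\).

\begin{lemma}[\textbf{Change of measure}]
\label{lem:witness}
Suppose that the support of \(R_i\) is always contained in that of \(P_h^{q_i}\), for every \(h\). Suppose also that, for every transcript of length \(L\) and every output \(z\), some victim \(h\) satisfies
\begin{equation}
z\notin F(h),\qquad\sum_{i=1}^L\chi^2(R_i\|P_h^{q_i})\le c .
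\label{eq:witness}
\end{equation}
If an \(L\)-query algorithm fails with probability at most \(\delta\) on every victim, then \(c\ge\log(1/(H^2\delta))\).
\end{lemma}

\begin{proof}
Let \(G_h\) be the event that~\eqref{eq:witness} holds for \(h\). These events cover all runs. So, against the reference responder, some \(G_h\) has probability at least \(1/H\). Fix this \(h\) and let \(W=\prod_iR_i(y_i)/P_h^{q_i}(y_i)\), the likelihood ratio of the two runs.

Given the past and \(q_i\), the squared \(i\)-th factor has mean \(1+\chi^2(R_i\|P_h^{q_i})\) under victim \(h\). It follows that
\[
\EE_h\Bigl[W^2\prod_i\bigl(1+\chi^2(R_i\|P_h^{q_i})\bigr)^{-1}\Bigr]=1,
\qquad\text{and hence}\qquad
\EE_h[W^2\ind_{G_h}]\le e^c .
\]
The algorithm fails for \(h\) on \(G_h\). By Cauchy--Schwarz,
\[
H^{-2}\le\bigl(\EE_h[W\ind_{G_h}]\bigr)^2\le\Pr\nolimits_h[G_h]\;\EE_h[W^2\ind_{G_h}]\le\delta e^c .\qedhere
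\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vote}}
\label{app:vote}

\begin{proof}
Run the proposal phase with \(a=(b+1)\Lambda\), and compute
\[
V=\Bigl\{j\in\HH:\sum_{i\le n}D_{w_i}(P_{\pi_i},P_j)\le\Lambda\Bigr\}.
\]
By Lemma~\ref{lem:predict}, \(V\) contains the actual victim with probability at least \(1-\delta/2\). Each index with \(z_i\notin F(j)\) contributes at least \(\widehat\gamma\) to the sum for \(j\). A member of \(V\) thus has at most \(\Lambda/\widehat\gamma\le n/(b+1)\) such indices. Any \(b\) or fewer members of \(V\) therefore share a functional proposal. By assumption, all members of \(V\) share a functional trigger, which the algorithm returns.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{app:general}

\begin{proof}
\emph{Upper bound.}
The procedure makes \((S+1)n\) queries, and \(n\le\lceil36S\Lambda/\gamma\rceil\) on every run. Fix the actual victim \(h\).

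Conditional on the proposal phase, Hoeffding's inequality shows that a random list fails to be representative for a given victim with probability at most
\[
\exp(-2^S/32)\le\frac1{2\min\{H,1/\delta\}} .
\]
If \(H\le1/\delta\), each draw is representative for all victims with probability at least \(1/2\), so the redrawing ends almost surely. Otherwise the single draw is representative for \(h\) with probability at least \(1-\delta/2\). Thus, with probability at least \(1-\delta\), the list \(A_0\) is representative for \(h\) and the conclusion of Lemma~\ref{lem:predict} holds for the whole run. We show that the output is functional on this event.

Let \(\eta_0\) be the average of the summands of Lemma~\ref{lem:predict} over the proposal phase, and let \(\eta_s\) be their average over stage \(s\). Then
\begin{equation}
\sum_{s=0}^S\eta_s\le\frac\Lambda n,
\qquad
D_{\bar w_s}(P_{\bar\pi_s},P_h)\le\eta_s\quad(1\le s\le S).
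\label{eq:shared}
\end{equation}
The second inequality follows from convexity, because the design is fixed within a stage.

Apply Lemma~\ref{lem:halve} with \(p=2\), \(u(i)=u_i(P_h)\) and \(\widehat u_s(i)=u_i(P_{\bar\pi_s})\). Since \(n\widehat\gamma\ge36S\Lambda\) and \(A_0\) is representative,
\[
\|u\|_{A_0}^2\le\frac{\eta_0}{\widehat\gamma}+\frac18\le\frac1{36}+\frac18<\frac14 .
\]
The triangle inequality gives \(|u(i)-\widehat u_s(i)|^2\le D_{w_i}(P_{\bar\pi_s},P_h)/\widehat\gamma\). Averaging over \(A_{s-1}\) and using linearity in the design, we obtain
\[
\|u-\widehat u_s\|_{A_{s-1}}^2\le\frac{D_{\bar w_s}(P_{\bar\pi_s},P_h)}{\widehat\gamma}\le\frac{\eta_s}{\widehat\gamma}.
\]
By Cauchy--Schwarz and~\eqref{eq:shared}, the selected index satisfies
\[
u(i^*)<\frac12+3\sum_{s=1}^S\sqrt{\frac{\eta_s}{\widehat\gamma}}
\le\frac12+3\sqrt{\frac{S\Lambda}{n\widehat\gamma}}\le1 .
\]
If \(z_{i^*}\notin F(h)\), then \(D_{w_{i^*}}(P_{\pi_{i^*}},P_h)\ge\gamma_{i^*}\ge\widehat\gamma\), which would give \(u(i^*)=1\). Hence \(z_{i^*}\in F(h)\).

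\emph{Lower bound.}
Let \(\pi\) attain the minimum in~\eqref{eq:gamma}, and use the reference responder \(R_i=P_\pi^{q_i}\). Since \(P_\pi^q\le BP_h^q\),
\begin{align*}
\chi^2(P_\pi^q\|P_h^q)
&=\sum_y\Bigl(\sqrt{P_\pi^q(y)}-\sqrt{P_h^q(y)}\Bigr)^2\Bigl(1+\sqrt{P_\pi^q(y)/P_h^q(y)}\Bigr)^2\\
&\le4B\sum_y\Bigl(\sqrt{P_\pi^q(y)}-\sqrt{P_h^q(y)}\Bigr)^2 .
\end{align*}
Given a transcript of length \(L\) and an output \(z\), let \(w\) be the empirical distribution of its queries, or any design if \(L=0\). By the choice of \(\pi\), some \(h\) with \(z\notin F(h)\) has \(D_w(P_\pi,P_h)\le\gamma\). So~\eqref{eq:witness} holds with \(c=4BL\gamma\), and Lemma~\ref{lem:witness} gives the bound.

For \(\delta\le H^{-3}\), we have \(\log(1/(H^2\delta))\ge\frac13\log(1/\delta)\) and \(\Lambda\le3\log(1/\delta)\). Together with \(\gamma\le2\), these give the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:table}}
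\label{app:table}

\begin{proof}
\emph{From marginals to tables.}
For a prior \(\pi\), let \(O_\pi(q,x)\) be a label of largest \(\pi\)-mass among the labels \(O_j(q,x)\). If \(O_\pi(q,x)\ne O_h(q,x)\), then the label \(O_h(q,x)\) has mass at most \(1/2\). Given \(q\) and \(x\), its probabilities under \(P_h\) and \(P_\pi\) then differ by at least \((1-\eps)/2\). Applying~\eqref{eq:tv} and averaging over \(q\) and \(x\) gives
\begin{equation}
\Delta_w(O_\pi,O_h)\le\kappa D_w(P_\pi,P_h),
\qquad\kappa=\frac4{(1-\eps)^2}.
\label{eq:plurality}
\end{equation}
Using in~\eqref{eq:gamma} the pair \((z,w)\) that is optimal for \(O_\pi\) in~\eqref{eq:beta} shows that \(\gamma\ge\beta/\kappa\).

\emph{Upper bound in (a).}
We modify the procedure of Section~\ref{sec:general}. At proposal step \(i\), let \(\widehat O_i=O_{\pi_i}\). Choose \((z_i,w_i)\) optimal for \(\widehat O_i\) in~\eqref{eq:beta}, with value \(\beta_i\ge\beta\). End the phase when \(n\widehat\beta\ge4\kappa\Lambda\), where \(\widehat\beta=\min_{i\le n}\beta_i\). Use the scores
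\[
u_i(O)=\min\bigl\{1,\Delta_{w_i}(\widehat O_i,O)/\widehat\beta\bigr\}.
\]
Define representative lists using \(u_i(O_h)\) in place of \(u_i(P_h)^2\). In stage \(s\), rank proposals by \(u_i(\bar O_s)\), where \(\bar O_s=O_{\bar\pi_s}\).

The function \(\Delta_w\) is linear in \(w\) and satisfies the triangle inequality. Whenever \(A_0\) is representative for \(h\), Lemma~\ref{lem:halve} with \(p=1\) therefore gives
\begin{equation}
u_{i^*}(O_h)\le\frac18+\frac1{\widehat\beta}\Bigl(\frac1n\sum_{i\le n}\Delta_{w_i}(\widehat O_i,O_h)+3\sum_{s=1}^S\Delta_{\bar w_s}(\bar O_s,O_h)\Bigr).
\label{eq:l1}
\end{equation}
As in Appendix~\ref{app:general}, with probability at least \(1-\delta\) the list is representative and~\eqref{eq:shared} holds. Then~\eqref{eq:plurality} bounds the right side of~\eqref{eq:l1} by \(1/8+3\kappa\Lambda/(n\widehat\beta)\le7/8\). A failing proposal has score one, so \(z_{i^*}\in F(h)\). The number of queries is at most \((S+1)\lceil4\kappa\Lambda/\beta\rceil\).

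\emph{Lower bound in (a).}
The claim is trivial for \(\eps=0\). Otherwise, let \(O\) attain the minimum in~\eqref{eq:beta}. The reference responder samples the source and reports the label of \(O\) with the same noise.

Given \(q\) and \(x\), the \(\chi^2\)-divergence from victim \(h\) is zero if \(O(q,x)=O_h(q,x)\). Otherwise it is at most \(K/\eps\), because the likelihood ratio is at most \(1+K/\eps\). For a transcript with empirical design \(w\), the sum in~\eqref{eq:witness} is thus at most \((KL/\eps)\Delta_w(O,O_h)\). For every output, some failing victim has \(\Delta_w(O,O_h)\le\beta\). Lemma~\ref{lem:witness} applies with \(c=KL\beta/\eps\).

\emph{Lower bound in (b).}
Answer every query according to a minimizing table \(O\). After \(L\) queries, some victim on which the output fails disagrees with at most \(L\beta\) responses. If the algorithm is always correct, this victim must disagree with at least \(E+1\) responses. Hence \(L\beta\ge E+1\).

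\emph{Upper bound in (b).}
Put \(E'=E+\log_2H\). We use the procedure from (a) with \(S=S_H\) and the stopping rule \(n\widehat\beta\ge64E'\). We redraw \(A_0\) until it is representative for all victims. The tables are now obtained by weighted majority \citep{littlestone1994weighted}. Every victim starts with weight one, and its weight is halved whenever it disagrees with a response. Throughout the run, \(\widehat O_i\) is the weighted plurality table before query \(i\). The table \(\bar O_s\) is the entrywise plurality of the \(n\) tables \(\widehat O_i\) of stage \(s\). Inequality~\eqref{eq:l1} does not depend on how the tables are chosen, so it still holds.

Fix any deterministic rule for answering queries. Call a victim \emph{feasible} if it disagrees with at most \(E\) responses of the run. Whenever \(y_i\ne\widehat O_i(q_i)\), the total weight falls to at most \(3/4\) of its value. If some victim is feasible, the final total weight is at least \(2^{-E}\), so this happens at most \(E'/\log_2(4/3)\le2.5E'\) times. Every feasible \(h\) therefore has
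\[
N_h:=\bigl|\{i:\widehat O_i(q_i)\ne O_h(q_i)\}\bigr|\le3.5E' .
\]

Let \(\Sigma_h=\sum_i\Delta_{w_i}(\widehat O_i,O_h)\), summed over the whole run, where \(w_i=\bar w_s\) for the queries of stage \(s\). The \(i\)-th summand is the conditional probability that step \(i\) increases \(N_h\). Hence the running value of \(2^{-N_h}e^{\Sigma_h/2}\) is a supermartingale. By Markov's inequality and a union bound, with probability at least \(1/2\) its final value is at most \(2H\) for every \(h\). On this event, every feasible \(h\) satisfies
\[
\Sigma_h\le2N_h\log2+2\log(2H)\le8E' .
\]
If \(\bar O_s(q)\ne O_h(q)\), then at least half of the tables of stage \(s\) differ from \(O_h\) at \(q\). So the right side of~\eqref{eq:l1} is at most \(1/8+6\Sigma_h/(n\widehat\beta)\le7/8\). With probability at least \(1/2\), the output is thus functional for all feasible victims at once.

Finally, consider the game of \((S_H+1)\lceil64E'/\beta\rceil\) rounds in which the defender chooses queries and an opponent chooses labels. The defender wins if the feasible victims share a functional trigger. Additional queries can only shrink the feasible set, so the randomized procedure wins with positive probability against every deterministic opponent. The opponent therefore has no winning strategy. The game is finite and has perfect information, so backward induction gives a deterministic winning strategy for the defender.
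\end{proof}

\subsection{Proof of Corollary~\ref{cor:efficient}}
\label{app:efficient}

\begin{proof}
Use the procedure of Theorem~\ref{thm:table}(a), replacing \(\Lambda\) and \(S\) by integer upper bounds of the same order. It needs \(\delta\) but not \(\beta\). For \(\delta\le H^{-3}\), the ratio of the two bounds in that theorem is
\[
O\Bigl(\frac{KS}{\eps(1-\eps)^2}\Bigr)=O(\log\log H).
\]
Each proposal requires \(|\ZZ|\) linear programs with rational coefficients, \(|\QQ|+1\) variables and \(O(H+|\QQ|)\) constraints. All posteriors, designs and scores are rational and have polynomial bit length. Thinning takes at most two attempts in expectation, and sampling from a rational design takes expected polynomial time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}
\label{app:tight}

\begin{proof}
\emph{Separations.}
Every ASR is at least \(1/2\), and at least half of them equal one. The ASR of each victim, averaged over the candidates, is therefore at least \(3/4\).

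With hidden sources and \(\eps=1/2\), query \(z\) reports the target with probability
\[
\frac14+\frac{g_h(z)}2=\frac34-\frac{|J_z|}{4k}\in\Bigl[\frac12,\frac34\Bigr],
\]
so the model is \(2\)-bounded. For every prior, some \(z\) has mean ASR at least \(3/4\). Propose this \(z\) and put all design weight on it. A victim on which \(z\) fails has ASR below \(5/8\), so its response probability differs from the marginal by more than \(1/16\). By~\eqref{eq:tv}, \(\gamma\ge1/256\).

With visible sources, take any table \(O\). Let \(g_O(z)\) be the fraction of sources on which it assigns the target label to \(z\). If some \(z\) has \(g_O(z)\ge11/16\), propose \(z\) and query it on a uniform source. Every failing victim then disagrees with \(O\) with probability more than \(1/16\). Otherwise, query a uniform candidate on a uniform source. The average of \(g_O\) is below \(11/16\), so every victim disagrees with \(O\) with probability more than \(1/16\). Both designs are available with sampled or chosen sources, so \(\beta\ge1/16\).

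\emph{Levels.}
Fix a budget \(L\), put \(n_0=4L/M\), and define
\[
\ell(i)=\bigl|\{j\in\{0,\dots,k-1\}:i>2^jn_0\}\bigr|\qquad(i\ge0).
\]
For a transcript with output \(z^*\), let \(n_z\) be the number of queries that use candidate \(z\). In each argument below, we choose a witness victim with
\begin{equation}
|J_z|=\ell(n_z)\quad(z\ne z^*),\qquad|J_{z^*}|=k .
\label{eq:sizes}
\end{equation}
At most \(M/4\) candidates have \(n_z>n_0\). So at most \(M/4+1\le M/2\) sets are nonempty, and the witness belongs to DRIFT. The output has ASR \(1/2\) and fails on it. We will also use the implication
\begin{equation}
\ell(n_{z^*})<k\quad\Longrightarrow\quad n_{z^*}\le2^{k-1}n_0=2L/2^k .
\label{eq:few}
\end{equation}

\emph{Part (a).}
On the \(i\)-th use of any candidate, the reference responder reports the target with probability \(3/4-\ell(i)/(4k)\). Take any witness satisfying~\eqref{eq:sizes}. Bernoulli distributions with means \(\mu\) and \(\nu\in[1/2,3/4]\) have \(\chi^2\)-divergence
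\[
\frac{(\mu-\nu)^2}{\nu(1-\nu)}\le\frac{16}3(\mu-\nu)^2 .
\]
The \(i\)-th use of \(z\) thus contributes at most \((|J_z|-\ell(i))^2/(3k^2)\) to~\eqref{eq:witness}.

Suppose that \(\ell(n_z)-\ell(i)\ge r\ge1\). Then \(i\le2^{\ell(i)}n_0\) and \(n_z>2^{\ell(n_z)-1}n_0\), so \(i<2^{1-r}n_z\). Consequently,
\[
\sum_{i=1}^{n_z}\bigl(\ell(n_z)-\ell(i)\bigr)^2\le\sum_{r\ge1}(2r-1)2^{1-r}n_z=6n_z .
\]
The candidates with \(|J_z|=\ell(n_z)\) contribute at most \(2L/k^2\) in total. The only possible exception is \(z^*\). In that case, \eqref{eq:few} bounds its contribution by \(n_{z^*}/3\le2L/(3\cdot2^k)\le L/k^2\). Lemma~\ref{lem:witness} with \(c=3L/k^2\) proves (a).

\emph{Parts (b) and (c).}
An algorithm that chooses sources can also sample them, so it suffices to treat chosen sources. The responder maintains sets \(J_z\), initially empty. Before answering the \(i\)-th query that uses \(z\), it enlarges \(J_z\) to size \(\ell(i)\), one source at a time. Each time, it adds a source outside \(J_z\) that was used least often in the first \(i-1\) queries with \(z\). Its clean answer is the label prescribed by the current sets. The witness consists of the final sets, with \(J_{z^*}\) enlarged arbitrarily to size \(k\) if necessary.

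We count the clean answers that differ from the labels of the witness. When the threshold \(2^jn_0\) is crossed, candidate \(z\) has had at most \(2^jn_0\) earlier queries, and at least \(k\) sources lie outside \(J_z\). The added source has therefore been used with \(z\) at most \(2^jn_0/k\) times. Only these earlier uses disagree with the witness. Summing over the crossed thresholds gives at most \(2n_z/k\) disagreements for \(z\).

If the final enlargement of \(J_{z^*}\) is needed, then by~\eqref{eq:few} it adds at most \(n_{z^*}\le2L/2^k\le L/k\) disagreements. The total is at most \(3L/k\).

If \(L\le kE/3\), the witness can produce the clean answers by corrupting at most \(E\) responses, and the output fails on it. This proves (c).

For (b), the reference responder passes its clean answers through the label noise. The count above holds for every sequence of queries. An agreement contributes zero to~\eqref{eq:witness}. A disagreement contributes \((1/2)^2/(3/16)=4/3\), the \(\chi^2\)-divergence between Bernoulli distributions with means \(3/4\) and \(1/4\). Lemma~\ref{lem:witness} applies with \(c=4L/k\).
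\end{proof}

\subsection{Proof of Proposition~\ref{prop:fastslow}}
\label{app:fastslow}

\begin{proof}
The lower-bound argument for Theorem~\ref{thm:table}(b), with \(E=0\), shows that \(L\beta\ge1\) for every zero-error algorithm with budget \(L\). The quoted budgets thus give \(\beta>0\) and the three upper bounds on \(1/\beta\).

For the reverse bounds, suppose that a table \(O\) and \(r\) victims are such that each query distinguishes at most one of these victims from \(O\). Every candidate fails on at least \(r-1\) of them, and their disagreement probabilities sum to at most one under any design. Hence \(\beta\le1/(r-1)\).

We recall the part of the construction that is needed. Let \(m=2^{d-1}=H/3\). The queries are \(p_0,\dots,p_{m-1}\) and \(v_0,\dots,v_{2m-1}\), and the victims include \(c_0,\dots,c_{2m-1}\). Query \(v_a\) returns \(0\) on \(c_a\) and \(1\) on all other victims.

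\emph{FAST.} On \(c_a\), query \(p_i\) returns one plus bit \(i\bmod d\) of \(a\). Take \(O\equiv1\) and the \(r=d+1\) victims \(c_a\) for which \(a\) has at most one nonzero bit.

\emph{SLOW.} On \(c_a\) with \(a<m\), query \(p_i\) returns \(1\) if \(a=i\) and \(2\) otherwise. Take \(O(p_i)=2\), \(O(v_a)=1\), and these \(r=m\) victims.

\emph{Binary feedback.} Each query returns the target on exactly one victim. Take the table that never returns the target and all \(r=H\) victims.

This proves the three values of \(\beta\). Triggers are unique, so Proposition~\ref{prop:vote} and the inequality \(\gamma\ge(1-\eps)^2\beta/4\) give a noisy budget of \(O(\beta^{-1}\log(1/\delta))\). Theorem~\ref{thm:table}(a) gives the matching lower bound.
\end{proof}

\end{document}
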